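# Lifting and fill-in simulate branch-and-bound for pure integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey asked whether lifting a fixed number of integer variables, followed by fill-in, can produce a strong inequality. We answer this question for rational pure integer corner relaxations, when the coefficients of the continuous variables may be chosen freely. Suppose that an inequality for such a relaxation with $m$ rows has a branch-and-bound proof with $\ell$ leaves, using general disjunctions. Then sequentially lifting at most $2\ell+2m+4$ variables and filling in gives an extreme inequality of the $m$-row mixed integer infinite group relaxation that dominates it. The lifted columns have polynomial size, and the linear dependence on $\ell$ is best possible. Hence every nontrivial facet of a rational corner polyhedron is obtained with a number of liftings that depends only on the numbers of rows and columns. For fixed $m$, a family of inequalities can be dominated using boundedly many liftings if and only if it has branch-and-bound proofs with boundedly many leaves.

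**Keywords:** integer programs, lifting, fill-in, branch-and-bound, infinite group relaxations.

## 1 Introduction

We ask how many integer variables must be lifted exactly before the fill-in of the others is an extreme inequality that implies a prescribed cut. Exact lifting is expensive, so this number measures how hard the cut is to derive. We show that, for pure integer problems, it is controlled by the size of any branch-and-bound tree that proves the cut. We first fix notation and review earlier work.

Let $I^m=\mathbb R^m/\mathbb Z^m$. We identify functions on $I^m$ with periodic functions on $\mathbb R^m$. For $r\notin\mathbb Z^m$, the mixed integer infinite group relaxation $MI(I^m,\mathbb R^m,r)$ of Gomory and Johnson ([16], [18]) consists of the finitely supported $x:I^m\to\mathbb Z_+$ and $y:\mathbb R^m\to\mathbb R_+$ with
$$\sum_u u\,x(u)+\sum_w w\,y(w)\equiv r \pmod{\mathbb Z^m}.$$
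A pair of nonnegative functions $(\phi,\pi)$ is a *valid* inequality if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ on this set. A valid inequality is *minimal* if no other one is pointwise at most as large. It is *extreme* if it is not the midpoint of two distinct valid inequalities.

When no variable is lifted, the question of whether the fill-in is minimal is the well-studied unique lifting problem ([1], [2], [11]). Dey and Wolsey [12] lift one variable before the fill-in, and in this way turn the two-row mixing inequality into an extreme inequality. They ask what can be achieved by lifting a fixed number $k$ of variables. Basu, Dey and Paat [3] develop the case $k=1$ further and find more triangles for which one lifting suffices.

A second line of work builds extreme functions that approximate a given minimal function ([5], [21]) or, for one row, agree with it on a finite subgroup [20]. These constructions fill in from all the points of a fine grid, and the number of these points grows with the denominators of the data.

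Our main result, Theorem 1, needs only $2\ell+2m+4$ exact liftings when the cut has a proof with $\ell$ leaves. The extreme inequality is applied directly to the $m$ given rows, and no approximation is involved. In particular, the tree is replaced by one subadditive function. Cutting plane proofs have long been known to give subadditive dual functions, whereas the classical dual function of a tree need not be subadditive ([7], [23]).

There are two restrictions. The given problem is rational and pure integer. The function $\pi$ is chosen by the construction, whereas in [12] it is prescribed and is extreme for the continuous relaxation. As in [12], the lifted variables are variables of the infinite relaxation and need not occur in the given problem.

The proof rests on the observation that branching corresponds to the gluing of semigroups ([10], [13]), an operation that preserves symmetry. A related continuous operation is the coproduct of [1]. Gläser and Pfetsch [15] also keep a tree fixed while its right-hand sides vary, in order to prove lower bounds.

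Section 2 defines lifting sequences and states the main result. Section 3 gives sufficient conditions for a lifting sequence to end in an extreme inequality. Section 4 shows how to meet these conditions starting from a tree. Section 5 derives upper and lower bounds on the number of liftings.

## 2 Basics of Lifting Sequences

We write $e_i$ for unit vectors and $\mathbf 1$ for the all-ones vector. The set of nonnegative integer combinations of $g_1,\dots,g_s$ is denoted by $\langle g_1,\dots,g_s\rangle$. The size of rational data is its binary encoding length.

### 2.1 Lifting several variables followed by fill-in

Let $\pi:\mathbb R^m\to\mathbb R_+$ be sublinear. Let $\phi_0(u)=\inf_{z\in\mathbb Z^m}\pi(u+z)$ be its trivial fill-in, and assume that $\phi_0(r)\ge1$. Given columns $u^1,\dots,u^k$, we repeat the step of [12]:
$$\gamma_i=\sup_{x\in\mathbb Z,\ x\ge1}\frac{1-\phi_{i-1}(r-xu^i)}{x},\qquad \phi_i(u)=\inf_{x\in\mathbb Z_+}\{\phi_{i-1}(u-xu^i)+x\gamma_i\}.\tag{1}$$
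Thus $\gamma_i$ is the usual sequential lifting coefficient. It is nonnegative because $\phi_{i-1}$ is bounded. Each $\phi_i$ is subadditive, with $\phi_i\le\phi_{i-1}\le\pi$ and $\phi_i(r)\ge1$, so $(\phi_i,\pi)$ is valid. The last function is the fill-in
$$\phi_k(u)=\inf\Big\{\sum_i\gamma_i\xi_i+\pi(w)\ \Big|\ \sum_i\xi_iu^i+w+z=u,\ \xi\in\mathbb Z_+^k,\ z\in\mathbb Z^m\Big\}.\tag{2}$$

We call $(\pi;u^1,\dots,u^k)$ a *lifting sequence* of length $k$, and $(\phi_k,\pi)$ its *result*. We call $\pi$ a *simplex gauge* if it is the maximum of $m+1$ linear functions and is positive away from the origin.

### 2.2 Branching proofs

Let $Q$ be a polyhedron. Consider a binary tree in which each inner node $\nu$ carries an integer $\beta_\nu$ and a linear function $f_\nu$ with integer coefficients. The left child of $\nu$ imposes $f_\nu\le\beta_\nu$, and the right child imposes $f_\nu\ge\beta_\nu+1$. The tree is a *branching proof for $Q$* if, for each leaf, no point of $Q$ satisfies the conditions on the path to that leaf. It then shows that $Q$ has no integer point.

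These are the stabbing planes proofs of [6]. They include branch-and-cut with the usual cuts (see also [14]). To use a cut, scale it to integer coefficients and branch on whether it is violated. This costs one extra leaf for a Chvátal–Gomory cut and two for a split cut.

Now let $a_1,\dots,a_n\in\mathbb Q^m$ and $r\in\mathbb Q^m\setminus\mathbb Z^m$. The *corner relaxation* is
$$\sum_{j=1}^n a_jx_j+z=r,\qquad x\in\mathbb Z_+^n,\ z\in\mathbb Z^m,\tag{3}$$
and the convex hull of its solutions $x$ is the *corner polyhedron*. Throughout, $cx\ge\delta$ is an inequality with $c\in\mathbb Z_+^n$ and $\delta$ a positive integer. All nontrivial facets of the corner polyhedron, that is, those other than $x_j\ge0$, have this form. A *branching proof of $cx\ge\delta$* is a branching proof for
$$P=\Big\{(x,z)\in\mathbb R_+^n\times\mathbb R^m\ \Big|\ \sum_j a_jx_j+z=r,\ cx\le\delta-1\Big\}.$$
We say that $(\phi,\pi)$ *dominates* $cx\ge\delta$ if $\phi(a_j)\le c_j/\delta$ for all $j$.

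**Theorem 1.** *Suppose that the inequality $cx\ge\delta$ for the rational corner relaxation (3) has a branching proof with $\ell$ leaves. Then there is a lifting sequence of length at most $2\ell+2m+4$, starting from a suitable simplex gauge, whose result is extreme for $MI(I^m,\mathbb R^m,r)$ and dominates $cx\ge\delta$. The gauge, the lifted columns and their coefficients are rational, and their size is polynomial in the size of the data and the tree.*

## 3 Sufficient Conditions for a Lifting Sequence to End in an Extreme Inequality

**Definition 2 (Tree matrix).** *A tree matrix for a binary tree with $d$ leaves is an integer matrix $\Gamma$ with one row per leaf and one column per inner node. Column $\nu$ is nonnegative and not identically zero on the leaves below the left child of $\nu$. It is nonpositive and not identically zero on the leaves below the right child, and it is zero elsewhere.*

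Write $\Gamma=\Gamma^+-\Gamma^-$ for the positive and negative parts. We set
$$G=\mathbb Z^d/\Gamma\mathbb Z^{d-1},\qquad M=\langle e_1,\dots,e_d\rangle\subseteq G,\qquad F=\Gamma^+\mathbf 1-\mathbf 1\in G,$$
using the same symbol for a vector and its class in $G$. The next lemma is the familiar symmetry of glued semigroups. We include a proof since $G$ may have torsion.

**Lemma 3.** *The matrix $\Gamma$ has rank $d-1$, and there is a homomorphism $h:G\to\mathbb R$ with $h(e_i)>0$ for all $i$. For every $g\in G$, exactly one of $g$ and $F-g$ belongs to $M$.*

*Proof.* If $d=1$, then $G=\mathbb Z$, $M=\mathbb Z_+$ and $F=-1$. Otherwise we use induction, with subscripts $s=1,2$ for the left and right subtrees of the root. Write the root column as $(w_1,-w_2)$. Scaling $h_1$ and $h_2$ so that $h_1(w_1)=h_2(w_2)$ gives $h$. Since $h_1(w_1)>0$, the root column is independent of the other columns.

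For $g=(g_1,g_2)$, let $y_s(g_s)$ be the least integer $y$ with $g_s+yw_s\in M_s$. It exists because elements with $h_s<0$ are not in $M_s$, and hence, by induction, elements with $h_s>h_s(F_s)$ are. As $w_s\in M_s$, every larger $y$ also qualifies. Therefore
$$g\in M\iff y_1(g_1)+y_2(g_2)\le0.\tag{4}$$
By induction, $y_s(F_s-g_s)=1-y_s(g_s)$. Since $F=(F_1+w_1,F_2)$, we have $F-g\in M$ if and only if $y_1(g_1)+y_2(g_2)\ge1$. $\square$

For the rest of this section we assume the following.

- **(A1)** $\Lambda\subseteq\mathbb Q^m$ is a lattice containing $\mathbb Z^m$ and $r$. The homomorphism $\theta:\Lambda\times\mathbb Z\to G$ vanishes on $\mathbb Z^m\times\{0\}$ and satisfies $\theta(r,\delta-1)=F$.
- **(A2)** The nonzero elements $p_0,\dots,p_m\in M$ generate the group $G$, and their sum is $\theta(0,1)$.

We use the following result, which is the two-slope theorem of [16] when $m=1$.

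**Theorem 4 ([4]).** *Let $\phi:I^m\to\mathbb R_+$ be subadditive, with $\phi(0)=0$ and $\phi(u)+\phi(r-u)=1$ for all $u$. Suppose that $\phi$ is continuous and piecewise linear on a locally finite complex, has at most $m+1$ gradients, and does not factor through a linear map $\mathbb R^m\to\mathbb R^{m-1}$. Then $\phi$ is extreme for the infinite group relaxation without continuous variables.*

**Proposition 5.** *Under (A1) and (A2), there is an extreme inequality $(\phi,\pi)$ for $MI(I^m,\mathbb R^m,r)$ such that $\pi$ is a simplex gauge and $\phi(a)\le t/\delta$ whenever $\theta(a,t)\in M$.*

*Proof.* Scale $h$ so that $\sum_qh(p_q)=1$. Each $\theta(a,0)$ has finite order, so $h(\theta(a,t))=t$. The map
$$\rho:\mathbb Z^{m+1}\to G,\qquad\rho(\xi)=\sum_{q=0}^m\xi_qp_q,$$
is onto. Its kernel $K$ is a lattice of rank $m$ in the hyperplane $H=\{\xi\mid\sum_qh(p_q)\xi_q=0\}$.

For each vector $a$ of a basis of $\Lambda$, choose $Ta\in\rho^{-1}(\theta(a,0))$. These $m$ vectors lie in $H$. Adding $y$ times a basis of $K$ to them makes them linearly independent for some $y\in\{0,\dots,m\}$, since their determinant is a polynomial of degree $m$ in $y$. We obtain a linear isomorphism $T:\mathbb R^m\to H$ with
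$$\rho(Ta+t\mathbf 1)=\theta(a,t)\quad\text{for }(a,t)\in\Lambda\times\mathbb Z.$$
In particular $T\mathbb Z^m\subseteq K$. Every $\xi\in\mathbb R^{m+1}$ can be written uniquely as $Tu(\xi)+t(\xi)\mathbf 1$, and $t(\xi)=h(\rho(\xi))$ when $\xi$ is integer. Since $p_q\in M$, we may set
$$E=\rho^{-1}(M)+\mathbb R_+^{m+1}=\{\xi\mid\rho(\lfloor\xi\rfloor)\in M\}.$$
This set is closed, contains $K$, and is closed under addition. Define
$$\phi(u)=\frac1\delta\min\{t\mid Tu+t\mathbf 1\in E\},\qquad \pi(w)=\frac1\delta\max_q\,(-Tw)_q.\tag{5}$$
Then $\phi$ is nonnegative, periodic and subadditive, and $\phi(a)\le t/\delta$ if $\theta(a,t)\in M$. Since $H$ contains no nonzero nonnegative vector, $\pi$ is a simplex gauge.

Claim 1: $\phi$ is continuous and piecewise linear with at most $m+1$ gradients, and $\phi\le\pi$ with equality near $0$. By the first description of $E$,
$$\phi(u)=\min\{t(\xi)/\delta+\pi(u-u(\xi))\mid\xi\in\rho^{-1}(M)\}.\tag{6}$$
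On a bounded set of points $u$, only finitely many $\xi$ matter. The term $\xi=0$ is $\pi(u)$, and it is the only term that vanishes at $u=0$.

Claim 2: $\phi(u)+\phi(r-u)=1$. The vector $\bar\xi=Tr+\delta\mathbf 1$ is integer, and $\rho(\bar\xi-\mathbf 1)=F$. For all $t$ outside a discrete set, $\xi=Tu+t\mathbf 1$ has no integer coordinate, and so $\lfloor\bar\xi-\xi\rfloor=\bar\xi-\mathbf 1-\lfloor\xi\rfloor$. By Lemma 3, exactly one of $\xi$ and $\bar\xi-\xi$ is in $E$. That is, exactly one of $t\ge\delta\phi(u)$ and $\delta-t\ge\delta\phi(r-u)$ holds. The claim follows.

The two claims show that $(\phi,\pi)$ is valid. They also show that Theorem 4 applies, since $0$ is an isolated zero of $\phi$. Suppose that $(\phi,\pi)$ is the midpoint of valid inequalities $(\phi^s,\pi^s)$, $s=1,2$. Then $\phi^s=\phi$ by Theorem 4. For small $\epsilon>0$, validity gives
$$\epsilon\pi^s(w)\ge1-\phi(r-\epsilon w)=\phi(\epsilon w)=\epsilon\pi(w).$$
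Hence $\pi^1=\pi^2=\pi$. $\square$

In a lifting sequence the coefficients are dictated by (1). The next proposition gives a condition under which they are the coefficients of $\phi$. Let $b=\theta(r,\delta)$.

**Proposition 6.** *Let $g_1,\dots,g_s\in M$ satisfy $\langle p_0,\dots,p_m,g_1,\dots,g_s\rangle=M$ and*
$$b-g_i\in\langle p_0,\dots,p_m,g_1,\dots,g_i\rangle\quad\text{for all }i.\tag{7}$$
*Then the inequality (5) is the result of a lifting sequence of length $m+s$.*

*Proof.* We maintain $\phi_i\ge\phi$, which holds for $i=0$ by Claim 1. Suppose that $\phi_i\ge\phi$ and that $u$ is lifted next, with coefficient $\gamma$. Then $\gamma\le\phi(u)$, because
$$1-\phi_i(r-xu)\le1-\phi(r-xu)=\phi(xu)\le x\phi(u).$$
If $\gamma=\phi(u)$, then $\phi_{i+1}\ge\phi$ by subadditivity.

First lift the columns $u(\kappa)$ for the $m$ vectors $\kappa$ of a basis of $K$. Since $\phi(u(\kappa))=0$, their coefficients are $0$. The group $u(K)/\mathbb Z^m$ is finite, so $\phi_m$ vanishes on $u(K)$.

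For $i\ge m$, say that $g\in M$ is *reached* by $\phi_i$ if $\phi_i(u(\xi))\le h(g)/\delta$ for one, and hence for every, $\xi\in\rho^{-1}(g)$. Sums of reached elements are reached. Each $p_q$ is reached, since $\pi(u(e_q))=h(p_q)/\delta$.

Now treat $g=g_1,\dots,g_s$ in turn. Choose $\xi\in\rho^{-1}(g)$ and lift $u=u(\xi)$. By (7), $b=xg+g'$ with $x\ge1$ and $g'$ reached by the current function $\phi_i$. The vector $\bar\xi-x\xi$ is a preimage of $g'$, so
$$\phi_i(r-xu)\le h(g')/\delta=1-x\,h(g)/\delta.$$
Thus $\gamma\ge h(g)/\delta\ge\phi(u)\ge\gamma$. Equality holds throughout, and $g$ becomes reached.

At the end, all of $M$ is reached. By (6) and subadditivity, the last function is at most $\phi$, and so it equals $\phi$. $\square$

## 4 Converting a Branching Proof into a Lifting Sequence

We prove Theorem 1 in this section. We need a tree matrix satisfying (A1) and (A2) with $\theta(a_j,c_j)\in M$ for all $j$, together with a short list satisfying (7). The rows of the matrix will come from Farkas certificates at the leaves. We perturb them so that $m+1$ elements generate $G$.

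### 4.1 Preparing the tree

We first remove zero coefficients. Let $\Lambda_0$ be the lattice generated by $\mathbb Z^m$ and the $a_j$ with $c_j=0$. Let
$$D=\Big\{(x,z)\in\mathbb R^{n+m}\ \Big|\ \sum_ja_jx_j+z=0,\ x_j=0\text{ if }c_j>0\Big\}.$$
Choose $(\bar x,\bar z)\in D$ such that $\bar x_j>0$ whenever $c_j=0$, and $f_\nu(\bar x,\bar z)\ne0$ whenever $f_\nu$ does not vanish on $D$. Replace each such node $\nu$ by its right subtree if $f_\nu(\bar x,\bar z)>0$, and by its left subtree otherwise.

Suppose that a point of $P+D$ satisfied the conditions of a leaf of the pruned tree. After moving far along $(\bar x,\bar z)$, it would lie in $P$ and satisfy the conditions of that leaf in the original tree, which is impossible.

The remaining $f_\nu$ depend only on the $x_j$ with $c_j>0$ and on $z+\sum_{c_j=0}a_jx_j$. So the pruned tree is a branching proof for the problem in which the columns with $c_j=0$ are deleted and $\mathbb Z^m$ is replaced by $\Lambda_0$. A map $\theta$ for that problem vanishes on $\Lambda_0\times\{0\}$, and therefore also serves for the original problem. After changing coordinates and translating $z$, we may assume that all $c_j\ge1$ and that $r\in[0,1)^m\setminus\{0\}$.

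Let $N$ be the square of a common denominator of $r$ and the $a_j$. Let $\Lambda=\frac1N\mathbb Z^m$ and
$$\sigma_q=Nr_q+1\qquad(q=1,\dots,m).$$
Then $1\le\sigma_q<N$, and $\sigma_q$ is coprime to $N$.

Finally, add a new root that branches on $cx\le\delta-1$ or $cx\ge\delta$, with the old tree on its left and a leaf on its right. The new tree proves every positive integer multiple of $cx\ge\delta$. We may therefore assume that $N(N-1)$ divides $\delta$, and that the tree has $\ell+1$ leaves and inner nodes $\nu=1,\dots,\ell$.

### 4.2 Certificates at the leaves

Introduce the slack $x_0=\delta-1-cx$, with $a_0=0$ and $c_0=1$. For $q=1,\dots,m$, define an auxiliary disjunction by
$$\bar f_q=z_q+\sum_{j=1}^n\Big\lfloor a_{jq}+\frac{\sigma_qc_j}N\Big\rfloor x_j,\qquad\bar\beta_q=\frac{\sigma_q\delta}N-1.$$
We collect the data in the following vectors of $\mathbb Z^{m+1}\times\mathbb Z^m\times\mathbb Z^\ell$:
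$$\begin{aligned}
\hat a_j&=(Na_j,\,c_j;\ \text{coefficients of }x_j\text{ in }\bar f;\ \text{coefficients of }x_j\text{ in }f),&&0\le j\le n,\\
\hat z_q&=(Ne_q,\,0;\ e_q;\ \text{coefficients of }z_q\text{ in }f),&&1\le q\le m,\\
\hat r_i&=(Nr,\,\delta-1;\ \bar\beta;\ \beta+\epsilon_i),&&i\text{ a leaf}.
\end{aligned}$$
Here $\epsilon_{i\nu}=1$ if $i$ is below the right child of $\nu$, and $\epsilon_{i\nu}=0$ otherwise.

Call a row vector $\omega=(\alpha;\lambda;\mu)$ *admissible* for leaf $i$ if

1. $\omega\hat a_j>0$ for $0\le j\le n$, and all entries of $\lambda$ are positive;
2. $\mu_\nu$ is positive, negative or zero according as $i$ is below the left child of $\nu$, below its right child, or not below $\nu$.

We look for admissible integer solutions of
$$\omega\hat z_q=0\quad(1\le q\le m),\qquad\omega\hat r_i=-1.\tag{8}$$
Since $\delta>1$, these equations determine $\alpha$ as an affine function of $(\lambda,\mu)$.

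Two kinds of special rows will be used:
$$\omega^c=(0,1;\,0;\,0),\qquad\bar\omega_q=(e_q,\sigma_q;\,-Ne_q;\,0).$$
They vanish on $\hat z_1,\dots,\hat z_m$, and
$$\omega^c\hat a_j=c_j>0,\qquad\omega^c\hat r_i=\delta-1,\qquad\bar\omega_q\hat a_j\ge0,\qquad\bar\omega_q\hat r_i=N-1.\tag{9}$$

**Lemma 7.** *Let $i$ be a leaf.*

1. *The homogeneous version of (8) has a rational admissible solution $\omega_i^*=(\alpha_i^*;\lambda_i^*;\mu_i^*)$.*
2. *For every integer $\mu$ and every real $\lambda'$, the system (8) has an integer solution $(\alpha;\lambda;\mu)$ with $\|\lambda-\lambda'\|_\infty\le N\delta$.*

*Proof.* 1. The polyhedron at the leaf is empty. By Farkas' lemma there is a row $\omega$ with $\lambda=0$, with the sign conditions on $\mu$ holding weakly, and with
$$\omega\hat a_j\ge0,\qquad\omega\hat z_q=0,\qquad\omega\hat r_i<0.$$
Add the positive multiple of $\omega^c$ that makes $\omega\hat r_i=0$. Now $\omega\hat a_j>0$ for all $j$. Perturb $(\lambda,\mu)$ slightly to make the required signs strict, and solve the homogeneous equations for $\alpha$.

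2. The map $(\alpha,\lambda)\mapsto(\omega\hat z_1,\dots,\omega\hat z_m,\omega\hat r_i)$, with $\mu=0$, sends the integer vectors onto $\mathbb Z^{m+1}$. Indeed, $\lambda$ controls the first $m$ coordinates. The rows $\omega^c$ and $\bar\omega_1$ change only the last coordinate, by the coprime numbers $\delta-1$ and $N-1$. So (8) has an integer solution for every integer $\mu$. Adding $N(\delta-1)$ to an entry of $\lambda$ changes $\alpha$ by an integer vector, which gives the bound. $\square$

### 4.3 Choosing the multipliers

**Theorem 8 ([17]).** *There is a constant $C_1$ such that, for every positive integer $X$, every interval of length $C_1\log^2(2X)$ contains an integer coprime to $X$.*

**Lemma 9.** *Let $\chi$ be a homomorphism from $\mathbb Z^d$ onto $\mathbb Z/X\mathbb Z$, and let $g\in\mathbb Z/X\mathbb Z$. There is an integer vector $\eta$ with $0\le\eta_i\le C_1\log^2(2X)$ such that $g+\chi(\eta)$ generates $\mathbb Z/X\mathbb Z$.*

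*Proof.* Assign each prime divisor of $X$ to the last index $i$ for which it does not divide $\chi(e_i)$. Choose $\eta_1,\eta_2,\dots$ in this order. The entry $\eta_i$ must avoid one residue class for each prime assigned to $i$, and later entries have no effect modulo those primes. By the Chinese remainder theorem, this asks that a fixed translate of $\eta_i$ be coprime to their product. Theorem 8 applies. $\square$

The construction has two parameters, $s$ and $\tau$. We first take $s$ large, and then $\tau$ large.

**Step 1: a tree matrix without torsion.** Let $\Gamma^*$ be the matrix with rows $\mu_i^*$. We construct a tree matrix $\Gamma^0=s\Gamma^*+O(\log^2s)$ such that $\mathbb Z^{\ell+1}/\Gamma^0\mathbb Z^\ell\cong\mathbb Z$.

Work upwards from the leaves. At node $\nu$, the groups of the two subtrees have already been identified with $\mathbb Z$ by positive integer vectors $h_1$ and $h_2$. Round column $\nu$ of $s\Gamma^*$ to an integer vector $(w_1,-w_2)$. Use Lemma 9 to increase $w_1$ so that $h_1w_1$ is coprime to $h_2w_2$. The group at $\nu$ is then
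$$\mathbb Z^2/(h_1w_1,-h_2w_2)\mathbb Z\cong\mathbb Z.$$
The entries of $h_2$ are bounded by minors of a matrix with entries $O(s)$, so the increase is $O(\log^2s)$.

Let $h^0$ be the vector obtained at the root. By Lemma 9, choose
$$p=(\Gamma^0)^+\mathbf 1+\eta^0,\qquad\eta^0\ge0,$$
such that $W=h^0p$ is coprime to $N(N-1)$. The vector $\eta^0$ is bounded independently of $s$.

Let $\omega_i^0$ be the solution of the homogeneous version of (8) in which $\lambda=s\lambda_i^*$ and $\mu$ is row $i$ of $\Gamma^0$. Then $\omega_i^0/s\to\omega_i^*$ as $s\to\infty$. Fix $s$ so large that, for every leaf $i$,
$$\omega_i^0\text{ is admissible}\qquad\text{and}\qquad s\lambda_{i1}^*>\eta_i^0.\tag{10}$$

**Step 2: stretching the columns.** This step is what will make (7) attainable. Let
$$Z=\ell!\,WN(N-1),\qquad J_\nu=1+(\tau+\nu)Z,\qquad\Gamma^1=\Gamma^0\operatorname{diag}(J_1,\dots,J_\ell).$$
Each $J_\nu$ is coprime to $Z$. The $J_\nu$ are also pairwise coprime, since a prime dividing a difference of two of them divides $Z$. Consider the group
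$$\bar G=\mathbb Z^{\ell+1}/(\Gamma^1\mathbb Z^\ell+\mathbb Zp).$$
The columns of $\Gamma^0$ together with $p$ form a basis of the lattice $\{\xi\mid h^0\xi\in W\mathbb Z\}$. So $\bar G$ has the subgroup $\bigoplus_\nu\mathbb Z/J_\nu\mathbb Z$, with quotient $\mathbb Z/W\mathbb Z$. The orders are pairwise coprime. Hence $\bar G$ is cyclic, and its order $W\prod_\nu J_\nu$ is coprime to $N(N-1)$.

**Step 3: completing the rows.** By Lemma 7, choose an integer solution $\omega_i=(\alpha_i;\lambda_i;\mu_i)$ of (8) in which $\mu_i$ is row $i$ of $\Gamma^1$ and $\lambda_i=\tau Zs\lambda_i^*+O(1)$. For a row $\omega$, put
$$Y(\omega)=N\alpha_{m+1}+\sum_q\sigma_q\lambda_q.$$
By (9), the row $\omega'=(N-1)\omega^c-(\delta-1)\bar\omega_1$ solves the homogeneous version of (8). It has $\mu=0$ and $Y(\omega')=N(N-1)$.

Multiplication by $N(N-1)$ is an automorphism of $\bar G$. By Lemma 9 we can therefore add $O(\log^2\tau)$ copies of $\omega'$ to each $\omega_i$ so that
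$$\text{the vector }(Y(\omega_i))_i\text{ generates }\bar G.\tag{11}$$

As $\tau\to\infty$, we have $\omega_i/(\tau Z)\to\omega_i^0$. So $\omega_i$ is admissible for large $\tau$, and its entry $v_i:=\alpha_{i,m+1}=\omega_i\hat a_0$ tends to infinity.

### 4.4 The lifting sequence

Form the matrix with rows $\bar\omega_1,\dots,\bar\omega_m$ and $\omega_1,\dots,\omega_{\ell+1}$. Write it as $(\Theta\mid\Gamma)$, where $\Theta$ has $m+1$ columns. Enlarge the tree by a chain of $m$ nodes above its root, each with a new leaf as its right child. Then $\Gamma$ is a tree matrix for the enlarged tree. Let $G$, $M$ and $F$ be defined from $\Gamma$, and let $\theta(a,t)$ be the class of $\Theta(Na,t)$.

We write $\bar e_q$ for the unit vectors of the new leaves and $e_i$ for those of the old ones. Vectors indexed by the old leaves are padded with zeros. With $\lambda^q=(\lambda_{iq})_i$ and $v=(v_i)_i$, we have in $G$
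$$N\bar e_q=\lambda^q,\qquad\theta(0,1)=\sum_q\sigma_q\bar e_q+v.\tag{12}$$

*Proof of Theorem 1.* Let $\tau$ be large.

Claim 1: (A1) holds, and $\theta(a_j,c_j)\in M$ for all $j$. Modulo the columns of $\Gamma$, the vector $\Theta(Na_j,c_j)$ equals $(\Theta\mid\Gamma)\hat a_j$, which is nonnegative. In the same way, $\theta(e_q,0)$ is the class of $(\Theta\mid\Gamma)\hat z_q=0$. Finally, (8) and the last equation of (9) say that
$$\Theta(Nr,\delta-1)+\Gamma(\bar\beta,\beta)-\Gamma^-\mathbf 1=-\mathbf 1.$$
Since $\Gamma^-\mathbf 1=\Gamma^+\mathbf 1$ in $G$, this gives $\theta(r,\delta-1)=F$.

Claim 2: (A2) holds for
$$p_0=p,\qquad p_1=\sigma_1\bar e_1+v-p,\qquad p_q=\sigma_q\bar e_q\quad(2\le q\le m).$$
These vectors are nonnegative and nonzero, and their sum is $\theta(0,1)$. Let $G'$ be the subgroup that they generate. It contains $p$ and $N\theta(0,1)$, and by (12) the latter equals $(Y(\omega_i))_i$. By (11), $G'$ contains every $e_i$. The quotient of $G$ by the $e_i$ is $(\mathbb Z/N\mathbb Z)^m$, and the elements $\sigma_q\bar e_q$ generate it. Hence $G'=G$.

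Claim 3: Proposition 6 applies to a list of $2\ell+m+4$ elements. The element $b=F+\theta(0,1)$ is represented by the nonnegative vector
$$B=(\Gamma^0)^+J+\sum_q\lambda^q+(v-\mathbf 1)+\sum_q(\sigma_q-1)\bar e_q.$$
Let $g^\nu=p-\Gamma^0e_\nu$, which is nonnegative. The vectors $p,g^1,\dots,g^\ell$ generate a lattice of index $W$ in $\mathbb Z^{\ell+1}$, so each $We_i$ is an integer combination of them. Let $A$ be a positive integer that bounds all the coefficients, and let $g^*=A(p+\sum_\nu g^\nu)$. Then $g^*$ does not depend on $\tau$, and
$$g^*-We_i\in\langle p,g^1,\dots,g^\ell\rangle.$$
The list is as follows.

1. The element $b-J_\ell\,p$. It is in $M$, because entry $i$ of $(B-J_\ell\,p)/(\tau Z)$ has a limit of at least $s\lambda_{i1}^*-\eta_i^0$, which is positive by (10). Condition (7) is clear.
2. The elements $g^1,\dots,g^\ell$. Since $J_\nu g^\nu=J_\nu p$ in $G$, condition (7) follows from
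$$b=(b-J_\ell\,p)+(J_\ell-J_\nu)p+J_\nu g^\nu.$$
3. The element $b-g^*$. It is in $M$, because $v_i\to\infty$. Condition (7) is clear.
4. The elements $e_1,\dots,e_{\ell+1}$. Condition (7) follows from
$$b=(b-g^*)+(g^*-We_i)+We_i.$$
5. The element $b-\sum_q\lambda^q$. It is in $M$ by the formula for $B$. Condition (7) holds since $\lambda^q\in\langle e_1,\dots,e_{\ell+1}\rangle$.
6. The elements $\bar e_1,\dots,\bar e_m$. By (12), condition (7) follows from
$$b=\Big(b-\sum_{q'}\lambda^{q'}\Big)+\sum_{q'\ne q}\lambda^{q'}+N\bar e_q.$$

The list contains all the generators of $M$, and this proves Claim 3.

By Propositions 5 and 6, an extreme inequality that dominates $cx\ge\delta$ is the result of a lifting sequence of length $2\ell+2m+4$.

It remains to bound the sizes, for which we use standard estimates [22]. The changes in Section 4.1 keep the size polynomial. Each $\omega_i^*$ solves a rational linear system, so it can be taken of polynomial size. All requirements on $s$ are met once $s/\log^2s$ exceeds a number of polynomial size. So $s$ can be taken of polynomial size, and then $W$, $Z$ and $A$ have polynomial size as well. The same argument then applies to $\tau$. Finally, $h$, a basis of $K$, the map $T$ and the preimages used in Proposition 6 come from rational or Diophantine linear systems of polynomial size. $\square$

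For cutting plane proofs, the resulting function can also be evaluated efficiently, without solving (2) as a general mixed integer program.

**Corollary 10.** *Suppose that every inner node of the branching proof has a child with at most two leaves in its subtree, as is the case for proofs by Chvátal–Gomory or split cuts. Then the function $\phi$ of Theorem 1 has a description of polynomial size from which $\phi(u)$ can be computed in polynomial time for rational $u$.*

*Proof.* The enlarged tree has the same property. By (4), membership in $M$ reduces to computing $y_s$ for the small subtree of the root and making one membership test for the other subtree. For a single leaf, $y_s$ is found by one division. For two leaves it is found by binary search, in the range given by the proof of Lemma 3. The numbers gain polynomially many bits at each node, so membership in $M$ is decided in polynomial time.

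The minimum in (5) lies in $[0,\delta]$ and makes some coordinate of $Tu+t\mathbf 1$ integer. It is therefore found by binary search. $\square$

## 5 Bounds on the Number of Lifted Variables

### 5.1 Upper bounds

**Theorem 11 ([19]).** *There is a constant $C_2$ such that every compact convex set in $\mathbb R^d$ without integer points has width at most $C_2d^2$ in some nonzero integer direction.*

The following consequence is standard; compare [9].

**Lemma 12.** *There is a constant $C$ such that every rational polyhedron in $\mathbb R^d$, $d\ge1$, without integer points has a branching proof with at most $L(d)=(Cd)^{2d}$ leaves.*

*Proof.* Adding the linear span of the recession cone creates no integer point. After projecting along this span, we may assume that the polyhedron is bounded. By Theorem 11, a primitive integer linear function takes at most $C_2d^2+1$ integer values on it. Branching on this function leaves one slice for each value and two empty leaves. Apply induction to the slices. $\square$

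**Corollary 13.** *Every valid inequality $cx\ge\delta$ for (3) is dominated by an extreme inequality that results from a lifting sequence of length at most $2L(n+m)+2m+4$. If $cx\ge\delta$ defines a facet of the corner polyhedron, then $\phi(a_j)=c_j/\delta$ for all $j$.*

*Proof.* Apply Lemma 12 to $P$, and then Theorem 1. In the case of a facet, for each $j$ some solution with $cx=\delta$ has $x_j>0$. Validity then excludes $\phi(a_j)<c_j/\delta$. $\square$

This bound does not depend on the order of the group or on the coefficients. For integer programs with a positive objective, one row is enough.

**Corollary 14.** *Let $A$ be an integer matrix with $m$ rows, $b$ an integer vector, and $c$ a positive integer vector. Suppose that $\{x\ge0\mid Ax=b,\ cx\le\delta-1\}$ has a branching proof with $\ell$ leaves. Then, for a single linear combination of the equations $Ax=b$, a lifting sequence of length at most $2\ell+4m+6$ results in a two-slope extreme inequality that dominates $cx\ge\delta$.*

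*Proof.* Put $\epsilon_i=A_ix-b_i$. Choose an integer $R$ such that $|\epsilon_i|<R-1$ for all $x\ge0$ with $cx\le\delta-1$. Consider the one-row corner relaxation
$$z+\sum_{i=1}^mR^{-i}\epsilon_i=0,$$
and put $\epsilon_0=z$. If $\epsilon_0=\dots=\epsilon_{i-1}=0$, then $|\epsilon_i|<1$. So two extra leaves for each $i=0,\dots,m-1$ force $\epsilon_i=0$, and $\epsilon_m=0$ follows. Appending the given tree yields a branching proof with $\ell+2m$ leaves. In particular $x=0$ is not a solution, so the right-hand side of the row is not an integer. Apply Theorem 1 with one row. $\square$

### 5.2 Lower bounds

The next two propositions hold for arbitrary lifting sequences, whether or not their results are extreme.

**Proposition 15.** *If the result of a lifting sequence of length $k$ dominates $cx\ge\delta$, then $cx\ge\delta$ has a branching proof with at most $L(k+m)$ leaves.*

*Proof.* The function $\phi_k$ vanishes on the lattice $\Lambda_0$ of Section 4.1, since $\Lambda_0/\mathbb Z^m$ is finite. For each $j$ with $c_j>0$, use (2) to write
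$$a_j=\sum_i\xi_i^ju^i+w^j+z^j,\qquad\sum_i\gamma_i\xi_i^j+\pi(w^j)\le\frac{c_j}{\delta-1/2}.$$
Consider the linear map $(x,z)\mapsto(\xi,\zeta)$ given by
$$\xi=\sum_{c_j>0}\xi^jx_j,\qquad\zeta=z+\sum_{c_j>0}z^jx_j+\sum_{c_j=0}a_jx_j.$$
It sends integer points into the lattice $\mathbb Z^k\times\Lambda_0$. On $P$ we have $\xi\ge0$ and
$$r=\sum_i\xi_iu^i+\sum_{c_j>0}w^jx_j+\zeta.$$
If the image of a point of $P$ were in the lattice, we would get $\phi_k(r)\le cx/(\delta-1/2)<1$, a contradiction. Apply Lemma 12 to the image of $P$, and pull the disjunctions back to $(x,z)$. $\square$

Together, Theorem 1 and Proposition 15 characterize when a fixed number of liftings is enough.

**Corollary 16.** *Fix $m$, and consider a family of inequalities $cx\ge\delta$ for rational corner relaxations with $m$ rows. The following are equivalent.*

1. *For some $k$, each inequality is dominated by an extreme inequality that results from a lifting sequence of length at most $k$.*
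2. *For some $\ell$, each inequality has a branching proof with at most $\ell$ leaves.*

Finally, we show that the coefficient $2$ of $\ell$ in Theorem 1 cannot be replaced by any number below $1$. The parity argument is adapted from [8].

**Proposition 17.** *Let $m=1$, $a_j=3^{j-1-n}$ for $1\le j\le n$, and $r=1-3^{-n}$. The inequality $\sum_jx_j\ge2n$ has a branching proof with $n+1$ leaves. Every lifting sequence whose result dominates it has length at least $n-2$.*

*Proof.* For $1\le i\le n$, let $f_i=3^{n-i}z+\sum_{j>i}3^{j-1-i}x_j$. By (3),
$$\sum_{j\le i}3^{j-1}x_j=3^n-1-3^if_i.$$
The branch $f_i\ge3^{n-i}$ is empty, and the other branch gives $\sum_{j\le i}3^{j-1}x_j\ge3^i-1$. These $n$ inequalities are tight at $x=(2,\dots,2)$, and $\sum_jx_j$ is a positive combination of their left-hand sides. So they imply $\sum_jx_j\ge2n$, and the last leaf is empty.

Suppose that $k\le n-3$ and that $\phi_k(a_j)\le1/(2n)$ for all $j$. For each $a_j$, choose a solution $(\xi^j,w^j,z^j)$ of (2) of cost less than $(1+1/n)/(2n)$. The $n$ vectors $(\xi^j,z^j,1)\in\mathbb Z^{k+2}$ are linearly dependent modulo $2$. Let $S\neq\emptyset$ be a set of indices over which their sum has even entries.

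Then $U=\frac12\sum_{j\in S}3^{j-1}$ is an integer between $1$ and $3^n-1$. Halving the sum of the chosen solutions gives
$$\phi_k(3^{-n}U)<\frac{|S|/2+1/2}{2n}.$$
Let $s(U)$ be the sum of the ternary digits of $U$. The nonzero digits of $2U$ all equal $1$, so the addition $U+U$ involves a carry. Hence $s(U)\ge|S|/2+1$. The digits of $3^n-1-U$ sum to $2n-s(U)$, so
$$\phi_k(r-3^{-n}U)\le\frac{2n-|S|/2-1}{2n}.$$
Adding the two bounds gives $\phi_k(r)<1$, a contradiction. $\square$

## 6 Discussion

The composite procedure of [12] was introduced to strengthen particular cuts. Theorem 1 shows that, for rational pure integer problems and a free choice of $\pi$, it reaches every cut. The number of exact liftings is at most linear in the number of rows and the number of leaves of the best branch-and-cut proof. The theorem starts from a tree, so it does not provide a faster way of finding one.

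Some freedom in $\pi$ is unavoidable, since with one row a minimal $\pi$ leads only to the Gomory mixed integer cut. The gauge constructed here may be very steep, and it may therefore give weak coefficients to continuous columns. Our upper bounds do not cover the case in which $\pi$ is prescribed.

There is also an exponential gap between Theorem 1 and Proposition 15. We do not know whether a lifting sequence with an extreme result can be superpolynomially shorter than every branching proof of the inequality that it dominates.

## References

[1] G. Averkov and A. Basu, *Lifting properties of maximal lattice-free polyhedra*, Mathematical Programming **154** (2015), 81–111.

[2] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli, *Unique lifting of integer variables in minimal inequalities*, Mathematical Programming **141** (2013), 561–576.

[3] A. Basu, S. S. Dey, and J. Paat, *Nonunique lifting of integer variables in minimal inequalities*, SIAM Journal on Discrete Mathematics **33** (2019), 755–783.

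[4] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro, *A (k+1)-slope theorem for the k-dimensional infinite group relaxation*, SIAM Journal on Optimization **23** (2013), 1021–1040.

[5] A. Basu, R. Hildebrand, and M. Molinaro, *Minimal cut-generating functions are nearly extreme*, Mathematical Programming **172** (2018), 329–349.

[6] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere, *Stabbing planes*, Proceedings of ITCS, 2018, arXiv:1710.03219.

[7] C. E. Blair and R. G. Jeroslow, *The value function of an integer program*, Mathematical Programming **23** (1982), 237–273.

[8] T. Bogart, C. O'Neill, and K. Woods, *When is a numerical semigroup a quotient?*, Bulletin of the Australian Mathematical Society **109** (2024), 67–76.

[9] W. Cook, C. R. Coullard, and Gy. Turán, *On the complexity of cutting-plane proofs*, Discrete Applied Mathematics **18** (1987), 25–38.

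[10] C. Delorme, *Sous-monoïdes d'intersection complète de N*, Annales Scientifiques de l'École Normale Supérieure **9** (1976), 145–154.

[11] S. S. Dey and L. A. Wolsey, *Two row mixed integer cuts via lifting*, CORE Discussion Paper 2008/30, 2008.

[12] S. S. Dey and L. A. Wolsey, *Lifting group inequalities and an application to mixing inequalities*, CORE Discussion Paper 2009/44, 2009.

[13] K. G. Fischer, W. Morris, and J. Shapiro, *Affine semigroup rings that are complete intersections*, Proceedings of the American Mathematical Society **125** (1997), 3137–3145.

[14] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, *On the power and limitations of branch and cut*, Proceedings of CCC, 2021, arXiv:2102.05019.

[15] M. Gläser and M. E. Pfetsch, *Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation*, Proceedings of SODA, 2024.

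[16] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, parts I and II*, Mathematical Programming **3** (1972), 23–85 and 359–389.

[17] H. Iwaniec, *On the problem of Jacobsthal*, Demonstratio Mathematica **11** (1978), 225–231.

[18] E. L. Johnson, *On the group problem for mixed integer programming*, Mathematical Programming Study **2** (1974), 137–179.

[19] R. Kannan and L. Lovász, *Covering minima and lattice-point-free convex bodies*, Annals of Mathematics **128** (1988), 577–602.

[20] M. Köppe and Y. Zhou, *All cyclic group facets inject*, preprint, 2018.

[21] T. M. Lebair and A. Basu, *Approximation of minimal functions by extreme functions*, SIAM Journal on Optimization **28** (2018), 2518–2540.

[22] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[23] L. A. Wolsey, *Integer programming duality: price functions and sensitivity analysis*, Mathematical Programming **20** (1981), 173–195.
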